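# On Tame Multistage Stochastic Decision Problems: A Smooth Normal Form and Hölder Rates for Stable Semialgebraic Models

Claude

*Autonomous unpublished manuscript*

**Summary.** We study finite-horizon decision problems in Euclidean spaces with bounded costs, non-empty constraint sets and decision-dependent probability measures. A problem is called tame if its constraints and dynamics are definable in an o-minimal structure (for instance, semialgebraic), and its costs and noise densities are Lipschitz functions of bounded definable maps. The data may be discontinuous. The value functions of a tame problem are locally Lipschitz outside a definable set of lower dimension. If the outer functions are $C^r$, a non-anticipative change of variables turns the problem into one with $C^r$ data on finitely many cubes. For semialgebraic tame problems we prove an alternative: either the optimal values fail to converge along some sequence of approximations of the costs, constraint sets and measures, or every Borel approximation of accuracy $\delta$ has error at most $C\delta^\alpha$. Optimal decisions behave differently. With $m\ge2$ stages and Lipschitz semialgebraic data, their error can exceed the reciprocal of the $(m-1)$-fold iterated logarithm of $1/\delta$.

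## 1 Introduction

In a multistage decision process, actions and random observations alternate. Each action may change the costs, the later constraints and the distribution of the next observation. By the Bellman Principle, the minimal expected future costs after a history $h$ are

$$\Phi_k(h)=\inf_{x\in D_k(h)}\int \big[c_k(h,x,s)+\Phi_{k+1}(h,x,s)\big]\,P_k(ds\,|\,h,x).$$

In practice $c_k$, $D_k$ and $P_k$ are replaced by approximations. One wants to know whether the optimal values and decisions then converge, and how fast.

Langen [16] gave sufficient conditions for convergence in Markovian models. Mänz and Vogel [17] treated general histories and admitted discontinuous integrands, so that probabilities may appear in objectives and constraints. These results are qualitative. Rates are known under additional structure: for linear and convex multistage programs [12, 19], for models with endogenous uncertainty and Lipschitz data [24], and for two-stage programs with integer recourse [21]. For general discontinuous data the difficulty is that the integrand at stage $k$ contains $\Phi_{k+1}$, whose regularity is unknown.

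In deterministic optimization such questions are settled for large classes of data by tame geometry [5, 13]. The value function of a semialgebraic program is semialgebraic. It is therefore regular off a hypersurface, and continuity at a point implies a Hölder estimate there. Expectations break this argument. One integration of semialgebraic data stays within the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [7, 8], and suprema of such integrals are studied in [6]. The Bellman recursion, however, alternates integration and minimization, and we shall see that it can leave $\mathbb R_{\mathrm{an,exp}}$ with only two decisions. Definable stochastic games were studied in [4] for finite state spaces.

We show that the main stability conclusions of tame optimization nevertheless hold for the optimal values, for every finite horizon. The results concern the tame models of Definition 2.

1. A tame model whose outer functions are $C^r$ has a smooth normal form (Theorem 2). The value functions of every tame model are locally Lipschitz off a definable set of lower dimension, and locally semiconcave there if the outer functions are $C^2$ (Theorem 3).
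2. In a semialgebraic tame model, qualitative stability of the optimal values implies Hölder stability (Theorem 4). Costs, constraint sets and decision-dependent measures are perturbed simultaneously. The approximations need only be Borel, and the transition measures may be singular.
3. Suppose in addition that the action spaces are compact, the costs lower semicontinuous, the constraint graphs closed and the measures weakly continuous in history and decision. Then the lower estimate for the values holds without assuming stability (Theorem 5).
4. Exact optimal decisions may converge no faster than an iterated logarithm whose depth grows with the horizon (Theorem 6).

The exponents and constants in Theorems 4 and 5 are not explicit.

The geometric tool is the parametrization lemma of Yomdin and Gromov [11, 25], extended to o-minimal structures by Pila and Wilkie [20]. We use the triangular form due to Binyamini and Novikov [3] and its cylindrical version by Novikov and Zack [18]. Our starting observation is that a triangular change of variables is non-anticipative, and therefore commutes with the Bellman recursion. This yields a class of functions which contains the bounded definable ones and is closed under infima, suprema and integrals (Theorem 1). A qualitative precursor is the approximate definability of volumes [15]. The worst-case recursion in Section 5 is modelled on robust dynamic programming [14].

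Section 2 describes the model and the approximations. Section 3 treats a single minimization or integration depending on parameters. The normal form is derived in Section 4 and the stability theorems in Section 5. Section 6 contains the example on optimal decisions.

## 2 Mathematical Model

We use the model of [17] in Euclidean spaces. Let $m$ be the horizon. The state spaces $S_1,\dots,S_{m+1}$ and the action spaces $A_1,\dots,A_m$ are non-empty Borel subsets of Euclidean spaces. Put

$$H_1=S_1,\qquad Y_k=H_k\times A_k,\qquad H_{k+1}=Y_k\times S_{k+1}.$$

A *model* consists of the following data for $k=1,\dots,m$:

- a bounded Borel cost function $c_k:H_{k+1}\to\mathbb R$;
- non-empty constraint sets $D_k(h)\subset A_k$, $h\in H_k$, with Borel graph;
- a Borel kernel $P_k(\cdot|y)$, $y\in Y_k$, on $S_{k+1}$.

Starting from $\Phi_{m+1}=0$, define

$$\varphi_k=c_k+\Phi_{k+1},\qquad f_k(y)=\int\varphi_k(y,s)P_k(ds|y),\qquad \Phi_k(h)=\inf_{x\in D_k(h)}f_k(h,x).\tag{1}$$

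These functions are bounded and lower semianalytic, so the integrals exist [2, Chapter 7]. A decision $x\in D_k(h)$ is *$\varepsilon$-optimal* if $f_k(h,x)\le\Phi_k(h)+\varepsilon$. Parameters of the model are regarded as components of the first state.

Let $I=(0,1)$. We fix an o-minimal structure on the real field and call its sets and maps *definable*. The reader may take "definable" to mean semialgebraic. We use the following standard facts [10].

- First-order constructions preserve definability, and definable maps are Borel.
- Definable sets and maps admit $C^r$ cell decompositions.
- A definable family of non-empty sets has a definable selection.
- Bounded definable functions of one variable have one-sided limits.
- If the structure is *polynomially bounded*, every bounded definable $\omega:I\to[0,\infty)$ with $\omega(0+)=0$ satisfies $\omega(t)\le Ct^\alpha$ for some $C,\alpha>0$. The semialgebraic and the globally subanalytic structures are polynomially bounded.

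A *thin* subset of $\mathbb R^q$ is a closed definable set of dimension less than $q$. Thin subsets of $\mathbb R$ are finite. A thin semialgebraic set lies in the zero set of a non-zero polynomial.

**Definition 1.** *Let $Y$ be definable. A function $f:Y\to\mathbb R$ belongs to $\mathcal L(Y)$ if there is a bounded definable map $\psi:Y\to\mathbb R^N$ such that*

$$|f(y)-f(y')|\le|\psi(y)-\psi(y')|\qquad\text{for all }y,y'\in Y.\tag{2}$$

*It belongs to $\mathcal L_r(Y)$, $r\ge1$, if $f=\gamma\circ\psi$ with $\psi$ bounded and definable and $\gamma\in C^r(\mathbb R^N)$.*

Equivalently, $f\in\mathcal L(Y)$ if $f=\gamma\circ\psi$ with $\psi$ bounded and definable and $\gamma$ Lipschitz. Hence such functions are bounded and Borel, and $\mathcal L_r\subset\mathcal L$. Every bounded definable function lies in all these classes. The class $\mathcal L$ is closed under sums, products, maxima, reciprocals of functions bounded away from zero, and substitution of definable maps.

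**Definition 2.** *A model is* tame *if the following conditions hold for every $k$.*

*(i) The state and action spaces and the graph of $D_k$ are definable.*

*(ii) $c_k\in\mathcal L(H_{k+1})$.*

*(iii) $P_k(\cdot|y)$ is the distribution of $T_k(y,\xi)$, where $T_k:Y_k\times I^d\to S_{k+1}$ is definable and $\xi$ has the density*

$$p_k(y,\xi)=w_k(y,\xi)\Big/\int_{I^d}w_k(y,\xi')\,d\xi'.$$

*Here $0\le w_k\in\mathcal L(Y_k\times I^d)$, and the denominator is bounded away from zero on $Y_k$.*

*The model is* $r$-tame *if moreover all $c_k$ and $w_k$ belong to $\mathcal L_r$.*

A *semialgebraic tame model* is one that is tame for the semialgebraic structure. Such models may contain bounded integer decisions, indicator costs and degenerate constraints. Atoms and singular measures arise through $T_k$. Normal distributions are also covered: $\tau(\xi)=(2\xi-1)/(\xi(1-\xi))$ maps $I$ onto $\mathbb R$, and $\tau'e^{-\tau^2/2}$ extends by zero to a $C^\infty$ function.

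Next we specify the approximations. Let $d_H$ be the Hausdorff distance and $\pi$ the Prokhorov metric. Fix $\lambda\in\{0,1\}$.

**Definition 3.** *A model $(c_k',D_k',P_k')$ on the same spaces is a* $\delta$-approximation *if, for every $k$:*

*(A1) for each $h\in H_{k+1}$ there is $\tilde h\in H_{k+1}$ with $|\tilde h-h|\le\lambda\delta$ and $|c_k'(h)-c_k(\tilde h)|\le\delta$;*

*(A2) for each $h\in H_k$ there is $\tilde h\in H_k$ with $|\tilde h-h|\le\lambda\delta$ and $d_H(D_k'(h),D_k(\tilde h))\le\delta$;*

*(A3) for each $y\in Y_k$ there is $\tilde y\in Y_k$ with $|\tilde y-y|\le\lambda\delta$ and $\pi(P_k'(\cdot|y),P_k(\cdot|\tilde y))\le\delta$.*

For $\lambda=0$ this is uniform approximation. For $\lambda=1$ the data may also be evaluated at a neighbouring history, such as a grid point. All results hold for either choice. Approximations are not required to be tame. Their Bellman functions are denoted by $\varphi'_k,f'_k,\Phi'_k$.

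## 3 Parametric One-Stage Problems

For $X\subset\mathbb R^\ell$, let $X^i$ be the projection of $X$ onto the first $i$ coordinates.

**Definition 4.** *A* cube *in $\mathbb R^\ell$ is a product of $\ell$ sets of the form $\{j\}$ or $(j,j+1)$ with $j\in\mathbb Z$. A* cubical set *is a finite union of cubes.*

*A map on a cubical set is* $r$-bounded *if, on each cube, it is $C^r$ in the non-constant coordinates with bounded derivatives of orders $0,\dots,r$.*

*A definable bijection $\Theta$ from a cubical set $U$ onto $X$ is* triangular *if for each $i$ its first $i$ components depend only on $u_1,\dots,u_i$ and define a bijection $\Theta^i:U^i\to X^i$, and if $\Theta_i$ is increasing in $u_i$ on each cube.*

Two properties will be used throughout. For $i<j$, the fibre of $U^j$ over $u\in U^i$ is a cubical set which depends only on the cube containing $u$. Furthermore, $\Theta^j$ maps this fibre bijectively onto the fibre of $X^j$ over $\Theta^i(u)$.

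The following form of the Yomdin–Gromov lemma is [3, Theorem 19].

**Lemma 1.** *Let $X\subset I^\ell$ and $F:X\to I^N$ be definable, and let $r\ge1$. Then $X$ is covered by the images of finitely many definable maps $\phi^\nu:C_\nu\to X$, where each $C_\nu$ is a product of $\ell$ factors $\{0\}$ or $I$. The maps $\phi^\nu$ and $F\circ\phi^\nu$ are $r$-bounded. The $i$-th component of $\phi^\nu$ depends only on the first $i$ variables and is strictly increasing in the $i$-th.*

We need the cylindrical version [18, Theorem 1.18], and include its deduction from Lemma 1.

**Lemma 2.** *Let $X\subset\mathbb R^\ell$ be non-empty and definable, let $F:X\to\mathbb R^N$ be bounded and definable, and let $r\ge1$. Then there are a cubical set $U$ and a triangular bijection $\Theta:U\to X$ such that $F\circ\Theta$ is $r$-bounded.*

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. After an increasing semialgebraic change of each coordinate and an affine change of $F$, Lemma 1 applies. Write $\phi^\nu(v,t)=(a_\nu(v),b_\nu(v,t))$, where $t$ is the last variable. The map $a_\nu$ is injective. Let $v_\nu$ be its inverse.

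Take a cell decomposition compatible with the images of all $\phi^\nu$. Over a base cell $B\subset X^{\ell-1}$, the set $X$ is a disjoint union of graphs and bands $E_1,\dots,E_n$. Each $E_j$ lies in the image of some $\phi^\nu$, which we fix.

Let $y\in B$. The function $b_\nu(v_\nu(y),\cdot)$ is continuous and strictly increasing. Hence the set of $t$ with $\phi^\nu(v_\nu(y),t)\in E_j$ is a point $\{t_0(y)\}$ if $E_j$ is a graph, and an interval $(t_0(y),t_1(y))$ if $E_j$ is a band. Put $V_j=\{j\}$ and $t_1=t_0$ in the first case, and $V_j=(j,j+1)$ in the second. Then

$$(y,\tau)\mapsto\phi^\nu\big(v_\nu(y),\ t_0(y)+(\tau-j)(t_1(y)-t_0(y))\big)\tag{3}$$

is a bijection $B\times V_j\to E_j$ which preserves $y$ and is increasing in $\tau$.

Apply the induction hypothesis to $X^{\ell-1}$ and the bounded definable map that lists the indicators of the base cells and all the maps $v_\nu,t_0,t_1$, extended by zero. We obtain $\Theta':U'\to X^{\ell-1}$. The indicators become continuous on cubes, so each cube $C$ of $U'$ is mapped into a single base cell $B$.

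Let $U$ be the union of the corresponding sets $C\times V_j$. Define $\Theta(u,\tau)$ by (3) with $y=\Theta'(u)$. This is a triangular bijection. On each cube, $F\circ\Theta$ is the composition of $F\circ\phi^\nu$ with an $r$-bounded map, and is therefore $r$-bounded. □

Suppose that all fibres of $X^{i+d}$ over $X^i$ equal $I^d$, and that the components $\xi=(\Theta_{i+1},\dots,\Theta_{i+d})$ are $(r+1)$-bounded. Put

$$J=\prod_{j=1}^d\partial\Theta_{i+j}/\partial u_{i+j}$$

on the cubes in which these $d$ factors are intervals, and $J=0$ on the others. Then $J$ is non-negative and $r$-bounded. Let $V$ be the fibre of $U^{i+d}$ over $u\in U^i$. The map $\xi(u,\cdot):V\to I^d$ is bijective and $C^1$ on each cube, and cubes of lower dimension have null images. Thus, for bounded Borel $g$,

$$\int_{I^d}g(\xi)\,d\xi=\int_V g(\xi(u,v))\,J(u,v)\,dv.\tag{4}$$

**Theorem 1.** *Let $Y\subset\mathbb R^q$ and $Z\subset Y\times\mathbb R^n$ be definable, with all fibres $Z_y$ non-empty, and let $f\in\mathcal L(Z)$. Then*

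$$y\mapsto\inf_{x\in Z_y}f(y,x)\qquad\text{and}\qquad y\mapsto\sup_{x\in Z_y}f(y,x)$$

*belong to $\mathcal L(Y)$. If $Z=Y\times I^d$, so does $y\mapsto\int_{I^d}f(y,\xi)\,d\xi$.*

*Proof.* Let $\psi$ satisfy (2) for $f$. Apply Lemma 2 with $r=2$ to $Z$ and $\psi$. In the case of the integral, append the coordinates of $\xi$ to $\psi$. Since cubes are convex, $g=f\circ\Theta$ is Lipschitz on each cube of $U$.

Over a cube $C$ of $U^q$ the fibre $V$ of $U$ is fixed. At the point $y=\Theta^q(u)$, $u\in C$, the three functions equal

$$\inf_{v\in V}g(u,v),\qquad\sup_{v\in V}g(u,v),\qquad\int_Vg(u,v)J(u,v)\,dv.$$

Each is bounded and Lipschitz in $u\in C$. Now form the bounded definable map on $Y$ which consists of $(\Theta^q)^{-1}$ and the indicators of the finitely many sets $\Theta^q(C)$. A sufficiently large multiple of this map satisfies (2) for each of the three functions. □

Members of $\mathcal L$ need not be definable. They do inherit the following properties.

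**Lemma 3.** *(i) If $Y\subset\mathbb R^q$ and $f\in\mathcal L(Y)$, there is a thin set $\Sigma$ such that $Y\setminus\Sigma$ is open and $f$ is locally Lipschitz on it.*

*(ii) If $e\in\mathcal L(I)$, then $e(0+)$ exists and $|e(t)-e(0+)|\le\omega(t)$ for a bounded definable $\omega$ with $\omega(0+)=0$.*

*(iii) In the situation of Theorem 1, for each $\varepsilon>0$ there is a definable selection $\chi(y)\in Z_y$ with $f(y,\chi(y))\le\inf_{Z_y}f(y,\cdot)+\varepsilon$ for all $y$. The analogous statement holds for the supremum.*

*Proof.* Let $\psi$ be as in (2).

(i) Take a cell decomposition compatible with $Y$ such that $\psi$ is $C^1$ on its cells in $Y$. Let $\Sigma$ be the union of the non-open cells.

(ii) The limit $\psi(0+)$ exists. Hence so does $e(0+)$, and we may take $\omega(t)=|\psi(t)-\psi(0+)|$.

(iii) Partition the range of $\psi$ into finitely many definable sets of diameter at most $\varepsilon/2$. On the preimage of each, replace $f$ by one of its values there. The resulting function is definable, takes finitely many values and differs from $f$ by at most $\varepsilon/2$. Select one of its minimizers definably. □

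**Corollary 1.** *Let the structure be polynomially bounded and $f\in\mathcal L(Y)$. If $f$ is lower semicontinuous at $y_0$, then $f(y)\ge f(y_0)-C|y-y_0|^\alpha$ on $Y$ for some $C,\alpha>0$. If $f$ is uniformly continuous on a definable set, it is Hölder continuous there.*

*Proof.* By Theorem 1, the function $e(t)=\sup_{|y-y_0|\le t}(f(y_0)-f(y))$ belongs to $\mathcal L(I)$. So does the modulus of continuity of $f$ on a definable set. Under the respective hypothesis the limit at $0$ vanishes. Apply Lemma 3(ii), and use the boundedness of $f$ for distances of at least one. □

## 4 A Smooth Normal Form

In a tame model, Theorem 1 gives $p_k\in\mathcal L$. Backward induction in (1) then gives

$$f_k\in\mathcal L(Y_k),\qquad\Phi_k\in\mathcal L(H_k).\tag{5}$$

By Lemma 3(iii), definable $\varepsilon$-optimal decision functions exist at every stage. Hence $\Phi_1$ is the optimal value over all admissible Borel strategies. Corollary 1 applies to the functions in (5) whenever the structure is polynomially bounded.

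For $r$-tame models the whole problem can be made smooth. Let $Z$ be the definable set of admissible paths $z=(s_1,x_1,\xi_1,\dots,x_m,\xi_m)$. This means that $s_1\in S_1$, $\xi_k\in I^d$ and $x_k\in D_k(h_k)$, where

$$h_1=s_1,\qquad y_k=(h_k,x_k),\qquad h_{k+1}=(y_k,T_k(y_k,\xi_k)).$$

Given a triangular bijection $\Theta:U\to Z$, write the points of $U$ in corresponding blocks as $(\hat s_1,\hat x_1,\hat s_2,\dots,\hat x_m,\hat s_{m+1})$. Let $\hat h_k$ and $\hat y_k$ be the initial segments ending with $\hat s_k$ and $\hat x_k$. They correspond bijectively to initial segments of $z$, and so determine $h_k$ and $y_k$.

Call a function on a cubical set an *$r$-envelope* if, on each cube, it is the pointwise infimum of a family of functions that is bounded in the $C^r$ norm.

**Theorem 2.** *Let the model be $r$-tame, $r\ge1$. There is a triangular bijection $\Theta:U\to Z$ which transforms it into a model with states $\hat s_k$ and decisions $\hat x_k$ that has the following properties.*

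*(i) The constraint set $\hat D_k(\hat h_k)$ is cubical and depends only on the cube containing $\hat h_k$.*

*(ii) The costs $\hat c_k$ are $r$-bounded. The state $\hat s_{k+1}$ has a Lebesgue density $\hat p_k(\hat y_k,\cdot)$ on a cubical set which depends only on the cube containing $\hat y_k$, and $\hat p_k$ is $r$-bounded jointly in its arguments.*

*(iii) $\hat f_k(\hat y_k)=f_k(y_k)$ and $\hat\Phi_k(\hat h_k)=\Phi_k(h_k)$. In particular, for each $\varepsilon\ge0$ the $\varepsilon$-optimal decisions of the two models correspond under $\Theta$.*

*(iv) All $\hat f_k$ and $\hat\Phi_k$ are $r$-envelopes.*

*Proof.* Write each $c_k$ and $w_k$ as $\gamma\circ\psi$ with $\gamma\in C^r$. Regard all these maps $\psi$ as functions of $z$, and collect them together with $\xi_1,\dots,\xi_m$ in one bounded definable map $F$ on $Z$. Apply Lemma 2 with $r+1$ in place of $r$.

Since the constraint sets are non-empty, every admissible initial segment extends to a point of $Z$. Thus the fibre of $Z$ in the block $x_k$ is exactly $D_k(h_k)$, and its fibre in the block $\xi_k$ is $I^d$. Let $\hat D_k(\hat h_k)$ and $V_k(\hat y_k)$ be the corresponding fibres of $U$. This proves (i).

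Let $\hat c_k$ and $\hat w_k$ be the pull-backs of $c_k$ and $w_k$ under $\Theta$. They are $r$-bounded by the chain rule. Let $J_k$ be the Jacobian in (4) for the block $\xi_k$, and put

$$\hat p_k(\hat y_k,v)=\hat w_k(\hat y_k,v)J_k(\hat y_k,v)\Big/\int_{V_k(\hat y_k)}\hat w_k(\hat y_k,v')J_k(\hat y_k,v')\,dv'.$$

By (4), the denominator equals $\int w_k(y_k,\xi)\,d\xi$, so it is bounded away from zero. It is $r$-bounded because the domain of integration is fixed on each cube. This proves (ii).

By (4), $\Theta$ carries the density $\hat p_k$ to the density $p_k$. It also maps $\hat D_k(\hat h_k)$ onto $D_k(h_k)$. Backward induction in (1) gives (iii).

We prove (iv) by backward induction as well. If $\hat\Phi_{k+1}$ is an $r$-envelope, so is $\hat c_k+\hat\Phi_{k+1}$. Fix a cube $C$ for the variable $u=\hat y_k$, with fibre $V$. On each cube of $C\times V$ write

$$\hat c_k+\hat\Phi_{k+1}=\inf_{j\in\mathbb N}g_j$$

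with $(g_j)$ bounded in $C^r$. A countable family suffices, because a bounded equi-Lipschitz family on a cube is separable in the supremum norm.

For Borel maps $j:V\to\mathbb N$, the functions

$$G_j(u)=\int_Vg_{j(v)}(u,v)\,\hat p_k(u,v)\,dv$$

form a family that is bounded in $C^r(C)$, by differentiation under the integral sign. Each of them majorizes $\hat f_k$. Given $u$ and $\varepsilon>0$, let $j(v)$ be the first index for which $g_j(u,v)$ is within $\varepsilon$ of the infimum. Then $G_j(u)\le\hat f_k(u)+\varepsilon$. So $\hat f_k$ is an $r$-envelope.

Finally, $\hat\Phi_k$ is the infimum of $\hat f_k(\cdot,\hat x)$ over a set which is fixed on each cube. It is therefore an $r$-envelope too. □

**Theorem 3.** *Let the model be tame. For each $k$ there is a thin set $\Sigma_k$ such that $H_k\setminus\Sigma_k$ is open and $\Phi_k$ is locally Lipschitz on it.*

*If the model is $r$-tame, $\Sigma_k$ can be chosen so that $\Phi_k$ is, locally on $H_k\setminus\Sigma_k$, the infimum of a family bounded in $C^r$. For $r\ge2$ it is thus locally semiconcave there.*

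*Proof.* The first assertion follows from (5) and Lemma 3(i).

For the second, we may assume $k=1$, since $h_k$ can be regarded as the first state of the remaining problem. Let $S_1\subset\mathbb R^q$ and take $\Theta$ from Theorem 2. Choose a cell decomposition of $\mathbb R^q$, compatible with the images of the cubes of $U^q$, such that $(\Theta^q)^{-1}$ is $C^r$ on its cells in $S_1$. Let $\Sigma_1$ be the union of the non-open cells.

Each open cell in $S_1$ is mapped by $(\Theta^q)^{-1}$ into a single cube. Now use $\Phi_1=\hat\Phi_1\circ(\Theta^q)^{-1}$ and Theorem 2(iv). □

For $r\ge2$, the value function consequently has directional derivatives at every point of $H_k\setminus\Sigma_k$, and is twice differentiable at almost every such point.

The next corollary allows arbitrary perturbations of constraint functions. Let $g_k:Y_k\to\mathbb R$ be definable. In a tame model, replace $D_k(h)$ by

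$$\{x\in D_k(h):g_k(h,x)\le b\}.$$

Assume that these sets are non-empty for all $k$, all $h$ and all $b$ in an open interval. Fix $s_1$ and let $v(b)$ be the optimal value.

**Corollary 2.** *For all but finitely many $b$ in this interval there are $C,\delta_0>0$ with the following property. If the $g_k$ are replaced by Borel functions $g_k'$ with $\sup|g_k'-g_k|\le\delta\le\delta_0$, the optimal value changes by at most $C\delta$.*

*Proof.* Treat $b$ as part of the first state. By (5), $v\in\mathcal L$, so $v$ is locally Lipschitz outside a finite set. The perturbed constraint sets lie between those for $b-\delta$ and $b+\delta$. Hence the perturbed value lies between $v(b+\delta)$ and $v(b-\delta)$. □

This covers joint probabilistic constraints in a semialgebraic tame model. Let $g_k(y)$ be the probability that $\Gamma_k(y,\zeta)>0$, where $\Gamma_k$ is semialgebraic and $\zeta$ has a bounded semialgebraic density on $I^d$, possibly depending on $y$. Then $g_k$ is definable in $\mathbb R_{\mathrm{an,exp}}$ [8], and the corollary applies in that structure.

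## 5 Stability of Multistage Problems

We now consider arbitrary $\delta$-approximations of a tame model. They need not respect the coordinates of Section 4. We enclose them between two extremal recursions which belong to $\mathcal L$.

For $t\in I$, put $\Phi^+_{m+1}=0$ and

$$\varphi^+_k(t,h)=\sup_{|\tilde h-h|\le\lambda t}c_k(\tilde h)+\Phi^+_{k+1}(t,h),$$

$$f^+_k(t,y)=\sup_{|\tilde y-y|\le\lambda t}\int\sup_{|s'-s|\le t}\varphi_k^+(t,y,s')\,P_k(ds|\tilde y),$$

$$\Phi_k^+(t,h)=\sup_{|\tilde h-h|\le\lambda t}\ \inf_{x\in D_k(\tilde h)}\ \sup_{|x'-x|\le t}f_k^+(t,h,x').$$

All variables range over their respective spaces. Define $\varphi_k^-,f_k^-,\Phi_k^-$ by replacing every supremum with an infimum.

By Theorem 1, all these functions belong to $\mathcal L$, jointly in $t$ and the other arguments. They are bounded by $M=\sum_k\sup|c_k|$. Moreover $\Phi_k^-\le\Phi_k\le\Phi_k^+$, the function $\Phi_k^+$ is non-decreasing in $t$, and $\Phi_k^-$ is non-increasing in $t$. Put $K=m(1+4M)$.

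**Lemma 4.** *(i) Every $\delta$-approximation with $\delta<1/2$ satisfies*

$$\Phi_k^-(2\delta,\cdot)-K\delta\le\Phi_k'\le\Phi_k^+(2\delta,\cdot)+K\delta.$$

*The same inequalities hold with $f$ in place of $\Phi$.*

*(ii) For each $t\in I$ there is a tame $t$-approximation with $\Phi_k'\ge\Phi_k^+(t,\cdot)-4mt$ for all $k$. There is another with $\Phi_k'\le\Phi_k^-(t,\cdot)+4mt$ for all $k$.*

*Proof.* (i) Put $t=2\delta$ and suppose that $\Phi'_{k+1}\le\Phi^+_{k+1}(t,\cdot)+\varepsilon$. By (A1), $\varphi_k'\le\varphi_k^+(t,\cdot)+\varepsilon+\delta$.

Given $y$, take $\tilde y$ from (A3). By Strassen's theorem [23], there is a coupling $(s,s')$ of $P_k(\cdot|\tilde y)$ and $P_k'(\cdot|y)$ such that $|s-s'|>t$ with probability at most $t$. Hence

$$f_k'(y)\le f_k^+(t,y)+\varepsilon+\delta+2Mt=f_k^+(t,y)+\varepsilon+(1+4M)\delta.$$

Given $h$, take $\tilde h$ from (A2). Every $x\in D_k(\tilde h)$ lies within $t$ of some $x'\in D_k'(h)$. Therefore $\Phi_k'(h)\le\Phi_k^+(t,h)+\varepsilon+(1+4M)\delta$.

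Backward induction gives the upper bounds. The lower bounds follow in the same way, using that every $x'\in D_k'(h)$ lies within $t$ of some $x\in D_k(\tilde h)$.

(ii) Fix $t$. By Lemma 3(iii), the outer and inner suprema in $f_k^+$ are attained up to $t$ by definable selections $\tilde y(y)$ and $\sigma(y,s)$. Those in $\Phi_k^+$ are attained up to $t$ by definable selections $\tilde h(h)$ and $\chi(h,x)$. Put

$$c_k'(h)=\sup_{|\tilde h-h|\le\lambda t}c_k(\tilde h),\qquad D_k'(h)=\{\chi(h,x):x\in D_k(\tilde h(h))\}.$$

Let $P_k'(\cdot|y)$ be the image of $P_k(\cdot|\tilde y(y))$ under $\sigma(y,\cdot)$. This model is tame, with

$$T_k'(y,\xi)=\sigma\big(y,T_k(\tilde y(y),\xi)\big),\qquad w_k'(y,\xi)=w_k(\tilde y(y),\xi).$$

It is a $t$-approximation because $\sigma$ and $\chi$ move points by at most $t$.

If $\Phi'_{k+1}\ge\Phi^+_{k+1}(t,\cdot)-\varepsilon$, then $f_k'\ge f_k^+(t,\cdot)-\varepsilon-2t$, and hence $\Phi_k'\ge\Phi_k^+(t,\cdot)-\varepsilon-4t$. Backward induction proves the first assertion. The second follows by making the same selections for the infima in $f_k^-$ and $\Phi_k^-$. □

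Fix a stage $k$ and a non-empty definable set $G\subset H_k$. The largest errors in the two directions are

$$E^\pm(\delta)=\sup\big\{\pm\big(\Phi_k'(h)-\Phi_k(h)\big):\ h\in G,\ \Phi_k'\text{ belongs to a }\delta\text{-approximation}\big\}.$$

They are non-negative and non-decreasing in $\delta$. The model is *stable on $G$* if $E^+(0+)=E^-(0+)=0$. It is *stable at $h$* if this holds for $G=\{h\}$.

**Theorem 4.** *Let the model be tame.*

*(i) There is a bounded definable function $\omega$ with $\omega(0+)=0$ such that*

$$0\le E^\pm(\delta)-E^\pm(0+)\le\omega(\delta)\qquad(0<\delta<1/2).$$

*(ii) If the structure is polynomially bounded, in particular for semialgebraic tame models, exactly one of the following holds.*

*(a) There are tame $\delta_n$-approximations with $\delta_n\to0$ whose value functions $\Phi_k^{(n)}$ satisfy $\liminf_n\sup_G|\Phi_k^{(n)}-\Phi_k|>0$.*

*(b) There are $C,\alpha>0$ such that every $\delta$-approximation with $\delta<1/2$ satisfies*

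$$\sup_{h\in G}|\Phi_k'(h)-\Phi_k(h)|\le C\delta^\alpha.$$

*(iii) If the model is stable at each point of a dense subset of $H_k$, it is stable at each point of $H_k$ outside a thin set.*

*Proof.* Put

$$e^\pm(t)=\sup_{h\in G}\ \pm\big(\Phi_k^\pm(t,h)-\Phi_k(h)\big).$$

By Theorem 1, $e^\pm\in\mathcal L(I)$. By Lemma 4,

$$e^\pm(\delta)-4m\delta\le E^\pm(\delta)\le e^\pm(2\delta)+K\delta.$$

Hence $E^\pm(0+)=e^\pm(0+)$. Let $\omega^\pm$ be the functions given by Lemma 3(ii) for $e^\pm$. Then (i) holds with $\omega(\delta)=\omega^+(2\delta)+\omega^-(2\delta)+K\delta$.

In a polynomially bounded structure, $\omega(\delta)\le C\delta^\alpha$. If both limits $e^\pm(0+)$ vanish, this gives (b). Otherwise the approximations of Lemma 4(ii), with $t=\delta_n\to0$, give (a). The two cases exclude each other.

For (iii), consider

$$\Delta(h)=\inf_{t\in I}\big(\Phi_k^+(t,h)-\Phi_k^-(t,h)\big).$$

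By monotonicity in $t$, this equals $E^+(0+)+E^-(0+)$ for $G=\{h\}$. By Theorem 1, $\Delta\in\mathcal L(H_k)$. So $\Delta$ is continuous on the open set $H_k\setminus\Sigma$ for some thin $\Sigma$. It vanishes on a dense subset of this set, and hence on all of it. □

For a semialgebraic tame model, any argument proving convergence of the values along all $\delta_n$-approximations therefore proves a Hölder rate. It is even enough to check tame approximations. By (i), the two one-sided errors can be treated separately.

Under the usual conditions for the existence of optimal strategies, one of the two sides always holds. We then also obtain an estimate for the decisions, of the type introduced in [1].

**Theorem 5.** *Let the model be tame in a polynomially bounded structure. Suppose that, at every stage, the action space is compact, the cost function is lower semicontinuous, the graph of the constraint multifunction is closed, and the kernel is weakly continuous. For each $k$ and $h\in H_k$ there are $C,\alpha>0$ such that every $\delta$-approximation with $\delta<1/2$ has the following properties.*

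*(i) For each $x'\in D_k'(h)$ there is $x\in D_k(h)$ with*

$$|x-x'|\le C\delta^\alpha\qquad\text{and}\qquad f_k(h,x)\le f_k'(h,x')+C\delta^\alpha.$$

*In particular, $\Phi_k'(h)\ge\Phi_k(h)-C\delta^\alpha$.*

*(ii) If the model is stable at $h$, every $\varepsilon$-optimal decision of the approximation at $h$ lies within $C\delta^\alpha$ of an $(\varepsilon+C\delta^\alpha)$-optimal decision of the original model.*

*Proof.* We first show, following the stage-wise argument of [17], that at every stage

$$\liminf_nf_k^-(t_n,y_n)\ge f_k(y),\qquad\liminf_n\Phi_k^-(t_n,h_n)\ge\Phi_k(h)\tag{6}$$

whenever $t_n\to0$, $y_n\to y$ and $h_n\to h$.

Assume (6) at stage $k+1$. Since $c_k$ is lower semicontinuous, the uniformly bounded Borel functions

$$g_n(s)=\inf_{|s'-s|\le t_n}\varphi_k^-(t_n,y_n,s')$$

satisfy $\liminf g_n(s_n)\ge\varphi_k(y,s)$ whenever $s_n\to s$. For any $\tilde y_n\to y$, the measures $P_k(\cdot|\tilde y_n)$ converge weakly to $P_k(\cdot|y)$. Fatou's lemma for weakly converging measures ([22], [17, Theorem 3]) gives

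$$\liminf_n\int g_n\,dP_k(\cdot|\tilde y_n)\ge f_k(y).$$

This proves the first inequality in (6). For the second, take near-minimizers $x_n'$ in the definition of $\Phi_k^-(t_n,h_n)$. Every subsequence has a further subsequence converging to a point of $D_k(h)$, because $A_k$ is compact and the graph of $D_k$ is closed. Now apply the first inequality.

Fix $k$ and $h$. Let $N(t)$ be the set of $x'\in A_k$ that lie within $t$ of a point of some $D_k(\tilde h)$ with $|\tilde h-h|\le\lambda t$. Put

$$e(t)=\sup_{x'\in N(t)}\ \inf_{x\in D_k(h)}\Big(|x-x'|+\max\big\{0,\ f_k(h,x)-f_k^-(t,h,x')\big\}\Big).$$

By Theorem 1, $e\in\mathcal L(I)$. If $t_n\to0$ and $x_n'\in N(t_n)$, a subsequence of $(x_n')$ converges to some $x\in D_k(h)$. For this $x$, the expression in large parentheses tends to zero along the subsequence, by (6). Thus $e(0+)=0$, and $e(t)\le Ct^\alpha$ by Lemma 3(ii).

For a $\delta$-approximation we have $D_k'(h)\subset N(2\delta)$. Lemma 4(i) gives $f_k'\ge f_k^-(2\delta,\cdot)-K\delta$. Together these prove (i), after adjusting $C$ and $\alpha$.

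If the model is stable at $h$, Theorem 4 gives $\Phi_k'(h)\le\Phi_k(h)+C\delta^\alpha$. Combining this with (i) proves (ii). □

The lower bound on the denominator in Definition 2 cannot be omitted. Take one stage, a single action, $s_1\in[0,1/2]$ and the cost $s_2\in[0,1]$. For $s_1>0$, let $s_2=\xi$ with the weight $w=(s_1/\xi)\mathbf 1_{\{\xi>s_1\}}$. For $s_1=0$, let $s_2=0$. Then $\Phi_1(s_1)=(1-s_1)/\log(1/s_1)$ for $s_1>0$, and $\Phi_1(0)=0$. This function is continuous but not Hölder continuous.

## 6 Optimal Decisions

For a semialgebraic deterministic program with compact feasible set and continuous objective, the Łojasiewicz inequality turns near-optimality into a Hölder bound on the distance to the solution set. This step fails for multistage stochastic problems, so Theorem 5(ii) cannot be improved to a statement about exact solutions. Write $\log_j$ and $\exp_j$ for the $j$-fold iterates of $\log$ and $\exp$.

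**Theorem 6.** *For every $m\ge2$ there is an $m$-stage model with Lipschitz semialgebraic costs, in which all state spaces and constraint sets equal $[0,1]$ and the states $s_2,\dots,s_{m+1}$ are independent and uniformly distributed, with the following properties.*

*(i) The first-stage objective is $g(x_1)-s_1x_1$ with $g$ strictly convex. Its minimizer $x^*(s_1)$ tends to $x^*(0)=0$ as $s_1\to0$, but*

$$x^*(\delta)\ge\frac1{\log_{m-1}(1/\delta)}\qquad\text{for all sufficiently small }\delta>0.$$

*(ii) For $m=2$, the value function $\Phi_1$ is not definable in $\mathbb R_{\mathrm{an,exp}}$.*

*Proof.* Let $\kappa(x,s)=x^2/\max\{x,s\}$, with $\kappa(0,0)=0$. This function is semialgebraic and Lipschitz on $[0,1]^2$, and

$$\int_0^1\kappa(x,s)\,ds=x^2(1-\log x).$$

Define the non-negative weights

$$a_2=1-\max\{0,x_1-s_2\},\qquad a_{k+1}=a_k\,\kappa(x_k,s_{k+1})\quad(2\le k\le m).$$

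Take the costs

$$c_1=-s_1x_1,\qquad c_k=a_kx_k^2\quad(1<k<m),\qquad c_m=a_mx_m^2-a_{m+1}s_2.$$

For $R\in(0,1]$, the function $Rx^2(1-\log x)-x^2$ has the derivative $x\,[R(1-2\log x)-2]$. Its maximum over $[0,1]$ is therefore attained at $x=e^{1/2-1/R}$ and equals

$$\rho(R)=\tfrac12R\,e^{1-2/R}.$$

Put $\rho(0)=0$, which is the maximum for $R=0$. The function $\rho$ is strictly increasing, and $\rho(R)\le e^{-1/R}$ on $(0,1]$. With $\rho_j$ denoting its $j$-fold iterate, backward induction gives

$$\Phi_k=-a_k\,\rho_{m+1-k}(s_2)\qquad(2\le k\le m).$$

Hence $f_1(s_1,x)=g(x)-s_1x$, where

$$g(x)=-\int_0^1\big(1-\max\{0,x-s\}\big)\rho_{m-1}(s)\,ds,\qquad g'(x)=\int_0^x\rho_{m-1}(s)\,ds.$$

So $g$ is strictly convex and $g'(0)=0$. For small $\delta>0$, the minimizer $x=x^*(\delta)$ solves $g'(x)=\delta$, and it tends to zero with $\delta$. Since $\rho_{m-1}$ is increasing,

$$\delta\le\rho_{m-1}(x)\le1/\exp_{m-1}(1/x).$$

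This proves (i).

Let $m=2$ and suppose that $\Phi_1$ is definable in $\mathbb R_{\mathrm{an,exp}}$. Since $g$ is convex and $0\le g'\le1$, we have $g(x)=\sup_{s\in[0,1]}(\Phi_1(s)+sx)$. So $g$ and $g'$ are definable. Substituting $\tau=2/s$ and integrating by parts twice gives, for $y\ge2$,

$$g'(2/y)=2e\int_y^\infty\tau^{-3}e^{-\tau}\,d\tau=e^{1-y}\big(y^{-2}-y^{-1}\big)+e\,E_1(y),$$

where $E_1(y)=\int_y^\infty\tau^{-1}e^{-\tau}\,d\tau$. Thus $E_1$ is definable on $[2,\infty)$. It is also definable on $(0,2]$, because $E_1(y)+\log y$ extends to an entire function. This contradicts the result of [9] that $E_1$ on $(0,\infty)$ is not definable in $\mathbb R_{\mathrm{an,exp}}$. □

Passing from $s_1=0$ to $s_1=\delta$ has the same effect as subtracting $\delta x_1$ from the first cost function, which is a $\delta$-approximation. The optimal value changes by at most $\delta$, while the unique optimal first decision moves by at least $1/\log_{m-1}(1/\delta)$. Whether some iterated logarithm always bounds the error of optimal decisions from above, for continuous semialgebraic data on compact spaces, is not decided here.
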